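# A Worst-Case Analysis of Several Formulations for the Metric Generalized Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Of the eight formulations of the *Generalized Minimum Spanning Tree Problem* compared by Feremans, Labbé and Laporte, four share the strongest linear relaxation. We bound the integrality gap of this relaxation when the costs are distances in a network. The gap is $O(\kappa)$, where the *contact number* $\kappa$ measures how the clusters meet disjoint connected parts of the network. Conversely, if one may change the lengths, delete or shrink clusters and add a depot, the gap can be made $\Omega(\log\kappa)$. When the network, augmented with one hub per cluster, has no $K_h$ minor, the worst-case gap is $\Theta(h)$, whatever the number and size of the clusters. The other four formulations have an unbounded gap even when the augmented network is planar. The upper bounds come with polynomial rounding algorithms and also hold for the cut relaxation of the group Steiner tree problem.

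**Keywords:** generalized spanning trees, group Steiner trees, integrality gaps, graph minors.

## 1 Introduction

This article studies how far the standard linear relaxations of the *Generalized Minimum Spanning Tree Problem* (GMSTP) can be from the optimum. The vertices of a graph $G=(V,E)$ are divided into *clusters* $V_k$, $k\in K$, with $|K|\ge2$, and any two vertices $i,j$ of different clusters are joined by an edge of cost $c_{ij}$. A *Generalized Spanning Tree* (GST) is a tree with exactly one vertex in each cluster, and a cheapest GST is sought. No constant factor approximation is possible for arbitrary costs unless $P=NP$ [12]. We therefore assume throughout that the costs are shortest path distances in a network $N$. Every metric instance has this form.

Myung, Lee and Tcha [12] proposed four formulations. Feremans, Labbé and Laporte [6] added four more and ordered all eight by inclusion of their relaxations. Four of them, which we call *strong*, have the same relaxation. It is contained in the relaxations of the other four, which we call *weak*. Inclusion alone does not show whether the strong bound is close to the optimum, or how much better it is than the weak bounds.

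Existing guarantees for these bounds grow with the instance. Pop, Still and Kern [14] round a relaxation within a factor $2\rho$, where $\rho$ is the largest cluster size. The metric GMSTP is within a factor 2 of the group Steiner tree problem, which has polylogarithmic approximations (see [8], and [1] for recent progress). The cut relaxation of that problem has a gap of $\Omega((\log|K|/\log\log|K|)^2)$ even on trees [10]. A restriction on $N$ alone is thus not enough.

In telecommunications applications, a cluster is the set of gateways of a regional network. Represent each regional network by a new node, its *hub*, adjacent to all vertices of the cluster, and call the resulting graph $N^+$. Hubs play no part in the distances. The case where $N^+$ is planar corresponds to the planar group Steiner tree problem of Demaine, Hajiaghayi and Klein [5]. Bateni et al. [2] gave an approximation scheme for it, which does not bound the integrality gap. The best previous bound we know on that gap is $O(\log^2|K|)$, which follows from the work of Chekuri et al. [4] on planar directed Steiner trees. Friggstad and Mousavi [7] obtained a constant gap for directed Steiner trees in minor-free graphs, provided that no two Steiner nodes are adjacent.

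We introduce a parameter $\kappa$, the *contact number*, which depends on the network and the clusters but not on the lengths. We prove the following results.

- The gap of the strong formulations is $O(\kappa)$ on every metric instance (Theorem 9). It is bounded by a constant if $N^+$ is planar, whereas the gaps of the weak formulations are not (Proposition 11).
- Over instances in which $N^+$ has no $K_h$ minor, the worst-case gap of the strong formulations is $\Theta(h)$ (Theorem 10 and Proposition 13).
- Suppose that lengths may be changed, clusters may be deleted or shrunk, and a depot is added. The gap of the strong formulations is bounded over all such variants of a family of instances if and only if $\kappa$ is bounded on the family (Theorem 14).

To our knowledge, these results give the first constant bound on the integrality gap of the planar group Steiner tree problem. They also appear to give the first constant factor approximations for the group Steiner tree problem and the metric GMSTP when $N^+$ excludes an arbitrary fixed minor. The numerical constants are large and have not been optimized.

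Section 2 fixes the notation, and Section 3 relates the contact number to excluded minors. Section 4 contains the main argument, which rounds a rooted fractional solution. Section 5 extracts such a solution from the strong relaxation. Upper and lower bounds are derived in Sections 6 and 7, and Section 8 concludes.

## 2 Notations

The network $N=(U,L)$ is a connected undirected graph with *nodes* $U\supseteq V$ and *links* $e\in L$ of length $\ell_e\ge0$. Its distance function is $d$, and $c_{ij}=d(i,j)$. A *region* is a nonempty set of nodes inducing a connected subgraph. Every ball $B(v,t)=\{v'\in U:d(v,v')\le t\}$ is a region.

For $S\subseteq U$, let $\delta(S)$ be the set of links with exactly one end in $S$, and let $\operatorname{mst}(S)$ be the cost of a minimum spanning tree on $S$ under $d$. For a vector $g$, we write $g(S)$ for the sum of its components indexed by $S$. The cost of a capacity vector $u\in\mathbb R^L_+$ is $\ell(u)=\sum_e\ell_eu_e$.

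The relaxations use variables $x_{ij}$ for the edges of $G$, $y_i$ for its vertices and $w_{ij}$ for the two orientations of each edge, all in $[0,1]$. For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$ and $\delta^-(S)$ the set of arcs entering $S$. We recall three formulations from [6].

***Undirected cluster subpacking formulation (ucsub)***

$$y(V_k)=1\qquad(k\in K),\tag{1}$$
$$x(E)=|K|-1,\tag{2}$$
$$x(E(S))\le y(S)-1\qquad(S\subsetneq V,\ |S|\ge2,\ S\text{ contains a cluster}).\tag{3}$$

***Multiflow formulation (mflow)***

This consists of (1) and

$$w_{ij}+w_{ji}=x_{ij}\qquad(\{i,j\}\in E),\tag{4}$$
$$w(\delta^-(V_1))=0,\qquad w(\delta^-(V_k))\le1\quad(k\ne1).\tag{5}$$

In addition, for each $k\ne1$ there must be a flow $0\le f^k\le w$ with supply $y_i$ at each $i\in V_1$ and demand $y_i$ at each $i\in V_k$.

***Directed subpacking formulation (dsub)***

This consists of (1), (2), (4) and

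$$x(E(S))\le y(S\setminus\{i\})\qquad(i\in S\subsetneq V,\ |S|\ge 2),\tag{6}$$
$$w(\delta^-(\{j\}))=y_j\qquad(j\in V\setminus V_1).\tag{7}$$

Let $\mathcal P_f$ be the relaxation of formulation $f$, projected on $(x,y)$. The comparison in [6] gives

$$\mathcal P_{ucsub}=\mathcal P_{dcsub}=\mathcal P_{fcut}=\mathcal P_{mflow}\subseteq\mathcal P_{dsub}=\mathcal P_{dcut}\cap\mathcal P_{usub},\qquad\mathcal P_{usub}\subseteq\mathcal P_{ucut}.\tag{8}$$

The first four formulations are the strong ones. We denote their common optimal value by $z$, and the cost of an optimal GST by $\mathrm{opt}$. Unless a weak formulation is specified, the *gap* is $\mathrm{opt}/z$, with $0/0=1$.

## 3 The contact number

Let $p,q\ge1$ be integers. An instance is *$(p,q)$-sparse* if, for every $m$ and every family of $m$ pairwise disjoint regions, at most $qm$ clusters meet more than $p$ of these regions. The *contact number* $\kappa$ is the least $p\ge1$ for which the instance is $(p,1)$-sparse. Clearly $\kappa$ is at most the largest cluster size, and every instance is $(1,|K|)$-sparse.

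We use a theorem of Norin and Postle [13]. There is an absolute constant $\gamma$ such that, for $h\ge3$, a bipartite graph with sides of sizes $m$ and $n$ and no $K_h$ minor has at most

$$\gamma h\sqrt{mn\log h}+(h-2)(m+n)\tag{9}$$

edges.

**Lemma 1.**

a) If $N^+$ is planar, then $\kappa\le3$.

b) If $N^+$ has no $K_h$ minor, then the instance is $(2h,q)$-sparse for some $q=O(\log h)$.

c) If $N^+$ has no $K_h$ minor and $|K|\ge8h$, then any family of pairwise disjoint regions, each meeting at least half of the clusters, has $O(h\log h)$ members.

**Proof.** Given $m$ disjoint regions and $n$ clusters, join a region to a cluster when they meet. This bipartite graph is a minor of $N^+$.

a) The graph is planar and bipartite, so it has at most $2(m+n)$ edges. If each of the $n$ clusters meets at least four regions, then $4n\le2(m+n)$, and $n\le m$.

b) If each of the $n$ clusters meets more than $2h$ regions, (9) gives
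$$n\le\gamma\sqrt{mn\log h}+m\le\tfrac12n+\tfrac12\gamma^2m\log h+m.$$
Hence $n\le(\gamma^2\log h+2)m$.

c) Take $n=|K|$ and assume $m\ge8h$. The graph has at least $mn/2$ edges, and $h(m+n)\le mn/4$. By (9), $mn\le16\gamma^2h^2\log h$. Thus $m\le2\gamma^2h\log h$. ∎

## 4 Rounding a rooted solution

A *rooted solution* $(Z,u,\mu)$ consists of a nonempty set $Z\subseteq U$, capacities $u\in\mathbb R^L_+$ and a probability distribution $\mu_k$ on each cluster $V_k$, such that

$$u(\delta(S))\ge\mu_k(S)\qquad(S\subseteq U\setminus Z,\ k\in K).\tag{10}$$

We first recall the moat argument behind the primal-dual method for Steiner trees [9]. Let $Y\subseteq U$ be nonempty and let $t\ge0$. Join two nodes of $Y$ if their distance is at most $2t$, and let $\Pi_t(Y)$ be the set of components of this graph. The sets
$$M_t(P)=\{v\in U:d(v,P)\le t\}\qquad(P\in\Pi_t(Y))$$
are pairwise disjoint.

**Lemma 2.** For every $u\in\mathbb R_+^L$,
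$$\int_0^\infty\sum_{P\in\Pi_t(Y)}u(\delta(M_t(P)))\,dt\le\ell(u).$$

**Proof.** Let the ends of a link $e$ be at distances $a\le b$ from $Y$, and put $\tau=(a+b+\ell_e)/2\ge b$. The link lies in none of the cuts if $t<a$, in at most one if $a\le t<b$, and in at most two if $b\le t<\tau$. If $t\ge\tau$, the nodes of $Y$ nearest to its two ends belong to the same component, so it lies in none. Its contribution is therefore at most $u_e(b-a+2(\tau-b))=u_e\ell_e$. ∎

Fix a rooted solution and an integer $p\ge1$. Define the *radius* of a node $v$ by

$$R(v)=\min\Big\{t\ge0:\ B(v,t)\cap Z\ne\emptyset\ \text{ or }\ \mu_k(B(v,t))\ge\frac1{4p}\text{ for some }k\in K\Big\}.$$

This resembles the filtering radius of Lin and Vitter [11], except that a single function serves all clusters. Since $B(v,t)\subseteq B(v',t+d(v,v'))$, we have

$$|R(v)-R(v')|\le d(v,v').\tag{11}$$

Let $\omega(v)=\sum_{e\ni v}\ell_eu_e/R(v)$ if $R(v)>0$, and $\omega(v)=0$ otherwise. Then

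$$\sum_{v\in U}\omega(v)R(v)\le2\ell(u).\tag{12}$$

For $A\subseteq U$ and $\theta\ge 0$, write $A^\theta=\bigcup_{i\in A}B(i,\theta R(i))$.

**Lemma 3.**

a) For every $C\subseteq U$,
$$\operatorname{mst}(C\cup Z)\le\operatorname{mst}(Z)+8p\,\ell(u)+2R(C).$$

b) If $A\subseteq V_k$, $R$ is positive on $A$ and $0<\theta<1$, then
$$\omega(A^\theta)\ge\frac{\theta}{1+\theta}\,\mu_k(A).$$

**Proof.**

a) Let $n(t)$ be the number of components in $\Pi_t(C\cup Z)$ that avoid $Z$. Kruskal's algorithm, run with $Z$ shrunk to a point, shows that
$$\operatorname{mst}(C\cup Z)\le\operatorname{mst}(Z)+2\int_0^\infty n(t)\,dt.$$
If a component $P$ avoids $Z$, so does $M_t(P)$. If $P$ also contains a node $v$ with $R(v)\le t$, then $M_t(P)$ contains $B(v,R(v))$, and (10) gives $u(\delta(M_t(P)))\ge1/(4p)$. Consequently
$$n(t)\le4p\sum_{P}u(\delta(M_t(P)))+|\{v\in C:R(v)>t\}|.$$
Integrate and apply Lemma 2.

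b) Assume $A\ne\emptyset$ and put $\psi(v)=\min_{i\in A}d(i,v)/R(i)$. For $0\le t\le\theta$, the set $A^t=\{v:\psi(v)\le t\}$ contains $A$ and avoids $Z$. By (10),
$$\theta\mu_k(A)\le\int_0^\theta u(\delta(A^t))\,dt.$$
Consider a link $e=\{v,v'\}$ with $\psi(v)\le\psi(v')$. It lies in $\delta(A^t)$ only when $\psi(v)\le t<\psi(v')$, so it contributes only if $v\in A^\theta$. In that case let $i$ attain $\psi(v)$. By (11), $0<R(v)\le(1+\theta)R(i)$, and hence
$$\psi(v')-\psi(v)\le\frac{\ell_e}{R(i)}\le(1+\theta)\frac{\ell_e}{R(v)}.$$
The integral is therefore at most $(1+\theta)\omega(A^\theta)$. ∎

By Lemma 3a, once a fixed amount has been paid, any node can be connected for twice its radius. Let $R_k$ be a median of $R$ under $\mu_k$, so that
$$\mu_k(\{R\ge R_k\})\ge\tfrac12,\qquad\mu_k(\{R\le R_k\})\ge\tfrac12.$$
We need to bound $\sum_kR_k$, although many clusters may use the same capacity. The next lemma shows that extensive sharing would produce disjoint regions violating sparsity.

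**Lemma 4.** If the instance is $(p,q)$-sparse, then $\sum_{k\in K}R_k\le480\,pq\,\ell(u)$.

**Proof.** Fix $s>0$. Let $K(s)=\{k:R_k>s\}$ and $n=|K(s)|$. We will show that

$$n\le192\,pq\;\omega(\{v:R(v)>4s/5\}).\tag{13}$$

Integrating (13) over $s>0$ and using (12) then gives
$$\sum_kR_k\le192\,pq\cdot\tfrac54\cdot2\ell(u)=480\,pq\,\ell(u).$$

*Construction of the regions.* For $k\in K(s)$, let $A_k=\{i\in V_k:R(i)\ge R_k\}$. For $i\in A_k$, let $B_i=B(i,R(i)/5)$. A *bunch* is a set of $4pq$ vertices, taken from $4pq$ different sets $A_k$, whose balls $B_i$ have a common node. Its *support* is the union of these balls, which is a region.

Choose an inclusionwise maximal family of bunches such that the supports $X_1,\dots,X_m$ are pairwise disjoint and no cluster is represented in more than $p+1$ bunches. Counting the members of the bunches gives $4pqm\le(p+1)n$. Hence $qm\le n/2$.

Let $X=X_1\cup\dots\cup X_m$. If $m\ge1$, a shortest path forest rooted at the nodes of $X$ partitions $U$ into regions $Q_j\supseteq X_j$ such that $d(v,X_j)=d(v,X)$ for all $v\in Q_j$. Let $K'$ be the set of $k\in K(s)$ for which $V_k$ meets at most $p$ of these regions. If $m=0$, let $K'=K(s)$. Sparsity gives
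$$|K'|\ge n-qm\ge n/2.$$
A cluster represented in bunch $j$ meets $Q_j$. Thus each cluster of $K'$ is represented in at most $p$ bunches.

*The mass near the supports.* Call $i\in A_k$ *blocked* if $B_i$ meets $X$. We claim that the blocked vertices of $A_k\cap Q_j$ have $\mu_k$-measure less than $1/(4p)$.

Let $v$ be a common node of the balls of bunch $j$. For each member $i'$ of this bunch, (11) gives $R(v)\ge4R(i')/5>0$. Every node of $B_{i'}$ is thus within distance $2R(i')/5\le R(v)/2$ of $v$. So $X_j\subseteq B(v,R(v)/2)$. A blocked vertex $i\in Q_j$ satisfies $d(i,X_j)\le R(i)/5$, and therefore
$$d(i,v)\le\frac{R(i)}5+\frac{R(v)}2\le\frac{R(v)+d(i,v)}5+\frac{R(v)}2.$$
It follows that $d(i,v)\le7R(v)/8$. By the definition of $R(v)$, the ball $B(v,7R(v)/8)$ has $\mu_k$-measure less than $1/(4p)$, which proves the claim.

For $k\in K'$, the set $F_k$ of unblocked vertices of $A_k$ consequently satisfies
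$$\mu_k(F_k)\ge\frac12-\frac p{4p}=\frac14.$$
Lemma 3b gives $\omega(F_k^{1/5})\ge1/24$.

*Bounded overlap.* No node belongs to $4pq$ of the sets $F_k^{1/5}$, $k\in K'$. Otherwise there would be a bunch whose support avoids $X$ and whose clusters are each represented at most $p$ times in the family. This would contradict maximality.

By (11), every node of these sets has radius greater than $4s/5$. Hence
$$\frac n{48}\le\sum_{k\in K'}\omega(F_k^{1/5})\le4pq\;\omega(\{v:R(v)>4s/5\}),$$
which is (13). ∎

Connecting each cluster separately would now cost $O(pq)\,\ell(u)$. Sharing randomly chosen connection points reduces this factor to $O(p+\sqrt{pq})$, which is needed for the tight bound in terms of $h$.

**Proposition 5.** Given a rooted solution of a $(p,q)$-sparse instance, one can find in polynomial time a tree of $N$ that contains $Z$, meets every cluster and has length at most
$$\operatorname{mst}(Z)+\big(8p+248\sqrt{pq}\big)\,\ell(u).$$
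One can also find a GST of cost at most twice this amount.

**Proof.** Let $\lambda=\lceil31\sqrt{pq}\,\rceil$. Form a set $C$ by taking every node of radius zero, and every other node $v$ independently with probability $\min\{1,\lambda\omega(v)\}$. By (12), $\mathbb E\,R(C)\le2\lambda\ell(u)$.

Put $D_k=\min\{d(V_k,C),R_k\}$ and $A=\{i\in V_k:R(i)\le R_k\}$. If $A$ contains a node of radius zero, then $D_k=0$. Otherwise, for $0<\theta<1$, the event $D_k>\theta R_k$ implies that $C$ misses $A^\theta$. By Lemma 3b, its probability is at most $e^{-\lambda\omega(A^\theta)}\le e^{-\lambda\theta/4}$. In both cases $\mathbb E\,D_k\le4R_k/\lambda$. Lemma 4 now gives

$$\mathbb E\Big[R(C)+\sum_kD_k\Big]\le\Big(2\lambda+\frac{1920\,pq}{\lambda}\Big)\ell(u)\le124\sqrt{pq}\,\ell(u),\tag{14}$$

where we used $31\sqrt{pq}\le\lambda\le32\sqrt{pq}$.

This expectation can be computed exactly by sorting the nodes by distance from each cluster, even after some of the random choices have been fixed. The method of conditional expectations therefore finds a set $C$ for which the quantity in brackets is at most $124\sqrt{pq}\,\ell(u)$.

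For every $k$ with $d(V_k,C)\le R_k$, join $V_k$ to $C$ by a shortest path. For every other $k$, select a vertex of $V_k$ of radius at most $R_k=D_k$. Connect $C$, the selected vertices and $Z$ using Lemma 3a. The resulting connected subgraph has length at most
$$\operatorname{mst}(Z)+8p\,\ell(u)+2\Big(R(C)+\sum_kD_k\Big),$$
and any spanning tree of it is as required.

Finally, choose one vertex of each cluster in this tree, double the tree and shortcut an Euler tour to the chosen vertices. This yields a path of $G$ which is a GST. ∎

In the group Steiner tree problem, one seeks a shortest tree of $N$ that contains a root $r$ and meets each of several groups, which may overlap. Its *cut relaxation* minimizes $\ell(u)$ subject to $u\ge0$ and $u(\delta(S))\ge1$ for all $S\subseteq U\setminus\{r\}$ containing a group. Define $N^+$ with one hub per group.

**Corollary 6.** The cut relaxation of the group Steiner tree problem has an integrality gap of at most $454$ if $N^+$ is planar, and of $O(h)$ if $N^+$ has no $K_h$ minor. For disjoint groups, its gap is at most $256\kappa$. Trees within these factors can be found in polynomial time.

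**Proof.** If the groups overlap, replace each membership of a node in a group by a private leaf, attached by a link of length zero. This only subdivides links of $N^+$, which preserves planarity and the absence of a $K_h$ minor.

A feasible $u$ supports a unit flow from $r$ to each group. The amounts delivered to the members of group $k$ define a distribution $\mu_k$ satisfying (10) with $Z=\{r\}$. Apply Proposition 5 and Lemma 1. The construction returns a feasible tree for any $p$ and $q$, so one may try all values up to the size of the instance and keep the best tree. ∎

## 5 Construction of a rooted solution

An optimal solution of the strong relaxation need not be rooted, since the mass of $V_1$ may be spread over distant parts of the network. We now restrict it to a suitable part.

Let $(x,y)$ be optimal for *mflow*, and write $y^k(S)=y(S\cap V_k)$. Install capacity $x_{ij}$ along a shortest path of $N$ for each edge $\{i,j\}$. The resulting vector $u$ has $\ell(u)=z$. The flow $f^k$ shows that

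$$u(\delta(S))\ge|y^k(S)-y^1(S)|\qquad(S\subseteq U,\ k\in K).\tag{15}$$

**Lemma 7.**

a) The cheapest GST that is a star centered in $V_1$ has cost at most $|K|z$.

b) If $z>0$, one can find in polynomial time a nonempty set $I\subseteq V_1$ with the following properties. The balls $B(i,4z)$, $i\in I$, are pairwise disjoint and each meets at least half of the clusters. The nodes within distance $8z$ of $I$ have $y^1$-measure at least $1/2$.

**Proof.** Decomposing $f^k$ into paths gives $\sum_{i\in V_1}y_i\,d(i,V_k)\le z$. Thus $\sigma(i)=\sum_kd(i,V_k)$ has mean at most $|K|z$ under $y^1$, which proves a).

By Markov's inequality, $Y=\{i\in V_1:\sigma(i)\le2|K|z\}$ satisfies $y^1(Y)\ge1/2$. Every $i\in Y$ is within distance $4z$ of at least half of the clusters. For b), take a maximal subset $I$ of $Y$ whose pairwise distances exceed $8z$. ∎

**Lemma 8.** Let $z>0$, let $I$ be as in Lemma 7b and put $H=\sum_{j=1}^{|I|}1/j$. One can find in polynomial time

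a) a rooted solution $(Z,\bar u,\mu)$ with $\ell(\bar u)\le56z$ and $\operatorname{mst}(Z)\le32|I|z$;

b) a rooted solution $(Z,\bar u,\mu)$ with $\ell(\bar u)\le(32+48H)z$ and $|Z|=1$.

**Proof.** Both parts use the following construction. Let $\mathcal W$ be a family of pairwise disjoint node sets that covers all nodes within distance $8z$ of $I$ and satisfies

$$\sum_{W\in\mathcal W}u(\delta(W))\le\frac18.\tag{16}$$

Suppose that each $W$ comes with a nonempty set $Z_W$ such that $d(v,Z_W)\le\Delta$ for all $v\in W$. We show that some $Z_W$ is the root set of a rooted solution of cost at most $8z+3\Delta$.

Let $u_W$ be the restriction of $u$ to the links inside $W$. Then
$$\sum_{W\in\mathcal W}\Big(2u(\delta(W))+\frac{\ell(u_W)}{4z}\Big)\le\frac12\le\sum_{W\in\mathcal W}y^1(W).$$
Hence some $W$ has $\eta=y^1(W)>0$, $u(\delta(W))\le\eta/2$ and $\ell(u_W)\le4\eta z$. By (15), $y^k(W)\ge\eta/2$ for every $k$.

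For $v\in W$, let $\nu(v)$ be $y^1(\{v\})$ plus the capacity of the links of $\delta(W)$ at $v$. Then $\nu(W)\le3\eta/2$. Obtain $u'$ from $u_W$ by adding, for each $v\in W$, capacity $\nu(v)$ along a shortest path from $v$ to $Z_W$. For $S\subseteq U\setminus Z_W$, (15) gives
$$u'(\delta(S))\ge u_W(\delta(S))+\nu(S\cap W)=u(\delta(S\cap W))+y^1(S\cap W)\ge y^k(S\cap W).$$
Thus $\bar u=2u'/\eta$ and $\mu_k(S)=y^k(S\cap W)/y^k(W)$ satisfy (10) with $Z=Z_W$, and $\ell(\bar u)\le8z+3\Delta$.

a) By Lemma 2, there is a $t\in[8z,16z]$ for which the sets $M_t(P)$, $P\in\Pi_t(I)$, satisfy (16). Only polynomially many values of $t$ need to be examined. Take $Z_W=P$ for $W=M_t(P)$, and $\Delta=16z$. Then $\operatorname{mst}(P)\le2t|P|\le32|I|z$.

b) We use the random partition of Calinescu, Karloff and Rabani [3]. Let $\Delta=8z+16Hz$. Choose $t$ uniformly in $[8z,\Delta]$ and, independently, a uniformly random order of $I$. Assign each node to the first $i\in I$ within distance $t$, if there is one. Let $W_i$ be the set assigned to $i$, with root set $\{i\}$.

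Fix a link $e$, and number $I$ as $i_1,i_2,\dots$ by increasing distance to the nearer end of $e$. If $e$ lies in some $\delta(W_i)$, then the first ball in the random order that touches $e$ contains exactly one of its ends. For this ball to be centered at $i_j$, the value $t$ must fall in an interval of length at most $\ell_e$, and $i_j$ must precede $i_1,\dots,i_{j-1}$. This has probability at most $\ell_e/(16Hzj)$.

Summing over $j$, the link is cut with probability at most $\ell_e/(16z)$. It lies in at most two cuts, so the left side of (16) has expectation at most $1/8$. The required solution therefore exists. To find one, minimize $\ell(\bar u)$ over all rooted solutions with $Z=\{i\}$, for each $i\in I$. This is a linear program of polynomial size, since (10) can be expressed by one flow per cluster. ∎

## 6 Two upper bounds

Consider the algorithm that computes the star of Lemma 7a, applies Proposition 5 to both solutions of Lemma 8 for all $p\le|V|$ and $q\le|K|$, and returns the cheapest GST found. It is deterministic, runs in polynomial time and needs neither $\kappa$ nor $h$. If $z=0$, the star has cost zero, so we assume $z>0$.

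**Theorem 9.** On every metric instance, the algorithm returns a GST of cost at most $30000\,\kappa z$. In particular, the gap is bounded by an absolute constant when $N^+$ is planar.

**Proof.** Suppose first that the instance is $(p,q)$-sparse and that $|K|>12pq$. We claim that $|I|<4p$.

Otherwise take $4p$ of the balls of Lemma 7b. They have at least $2p|K|$ incidences with clusters. At most $4pq$ clusters meet more than $p$ of them, and no cluster meets more than $4p$. Hence
$$2p|K|\le p|K|+3p\cdot4pq,$$
which contradicts $|K|>12pq$.

Lemma 8a and Proposition 5 now give a GST of cost at most

$$256\,pz+\big(16p+496\sqrt{pq}\big)\,56z=\big(1152\,p+27776\sqrt{pq}\big)z.\tag{17}$$

Take $p=\kappa$ and $q=1$. If $|K|>12\kappa$, the result follows from (17). Otherwise it follows from Lemma 7a. For the planar case, use Lemma 1a. ∎

**Theorem 10.** If $N^+$ has no $K_h$ minor, the algorithm returns a GST of cost $O(h)\,z$.

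**Proof.** By Lemma 1b, the instance is $(p,q)$-sparse with $p=2h$ and $q=O(\log h)$. If $|K|>12pq$, then (17) gives the result. If $|K|<8h$, then Lemma 7a does.

In the remaining case, $8h\le|K|=O(h\log h)$. Lemma 1c gives $|I|=O(h\log h)$. Hence Lemma 8b provides a rooted solution with a single root and cost $O(z\log h)$. Since the instance is $(1,|K|)$-sparse, Proposition 5 yields a GST of cost
$$O\big(\sqrt{|K|}\,\log h\big)z=O\big(\sqrt h\,(\log h)^{3/2}\big)z=O(h)\,z.\qquad∎$$

For example, suppose that $N$ has treewidth $t$ and that each cluster is a region. Add each hub to all bags that meet its cluster. This gives a tree decomposition of $N^+$ of width at most $2t+1$, so the gap is $O(t)$.

## 7 Three lower bounds

We first show that neither theorem holds for a weak formulation.

**Proposition 11.** For every integer $\rho\ge1$, there is an instance with three clusters and $N^+$ planar on which each of *ucut*, *usub*, *dcut* and *dsub* has a gap of at least $\rho$.

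**Proof.** Let $N$ be the path $r,a_1,b_1,\dots,a_\rho,b_\rho$. Its first link has length 1 and the others have length 0. The clusters are $V_1=\{r\}$, $V_2=\{a_1,\dots,a_\rho\}$ and $V_3=\{b_1,\dots,b_\rho\}$. The hubs of $V_2$ and $V_3$ can be drawn on opposite sides of the path, so $N^+$ is planar. Clearly $\mathrm{opt}=1$.

Set $y_r=1$ and $y_i=1/\rho$ elsewhere. Set $w=1/\rho$ on the arcs of the path directed away from $r$ and $w=0$ on all other arcs, and define $x$ by (4). Constraints (1), (2) and (7) hold. So does (6), because
$$x(E(S))\le(|S|-1)/\rho\le y(S\setminus\{i\}).$$
This point has cost $1/\rho$, and by (8) it belongs to all four weak relaxations. ∎

The lower bounds for the strong formulations rest on the following observation.

**Lemma 12.** Suppose that $V_1=\{r\}$ and that $V\setminus\{r\}$ is partitioned into sets $P_1,\dots,P_m$ of diameter zero. Suppose also that every cluster other than $V_1$ consists of $s$ vertices lying in $s$ different sets $P_j$. Then $z\le\frac1s\sum_jd(r,P_j)$.

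**Proof.** For each $j$, take a directed path of $G$ that starts at $r$ and visits exactly the vertices of $P_j$. Set $w=1/s$ on these paths and $w=0$ elsewhere, and define $x$ by (4). Set $y_r=1$ and $y_i=1/s$ for $i\ne r$. Then (1) and (5) hold. The flow $f^k$ sends $1/s$ to each vertex of $V_k$ along the path containing it. Only the first arc of each path can have a positive cost. ∎

**Proposition 13.** For every $h\ge5$, there is an instance in which $N^+$ has no $K_h$ minor and the gap is at least $\max\{(h-2)/4,\ \kappa/2\}$.

**Proof.** Let $m$ be the largest even integer not exceeding $h-3$. Join a node $r$ to nodes $1,\dots,m$ by links of length 1, and let $V_1=\{r\}$. For each subset $T\subseteq\{1,\dots,m\}$ of size $m/2$, create a cluster consisting of one new leaf at each node of $T$, attached by a link of length 0.

Deleting the nodes $1,\dots,m$ from $N^+$ leaves a forest, so $N^+$ has no $K_{m+3}$ minor. By Lemma 12, $z\le2$. The nodes among $1,\dots,m$ whose leaves are used by a GST must meet every set $T$. There are thus at least $m/2+1$ of them, and $\mathrm{opt}\ge m/2+1$. The result follows since $m\ge h-4$ and $\kappa\le m/2$. ∎

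Theorems 9 and 10 are therefore tight up to their constants. We now show that every instance with a large contact number gives rise to a large gap. A *depot variant* of an instance is obtained in three steps:

1. Delete some clusters and replace each remaining cluster by a nonempty subset, keeping all nodes of $N$.
2. Add a node $r$, adjacent to all nodes of $N$, which forms a cluster by itself.
3. Give arbitrary nonnegative lengths to all links.

Let $\Gamma$ be the supremum of the gap over all depot variants of the instance.

**Theorem 14.** Every instance satisfies
$$\frac{\log_2\kappa-8}{12}\le\Gamma\le30000\,(\kappa+1).$$
Hence the strong formulations have a bounded gap on the depot variants of a family of instances if and only if the family has a bounded contact number.

**Proof.**

a) *Upper bound.* In a family of disjoint regions of a variant, at most one region contains $r$, and the others are regions of $N$. The variant thus has contact number at most $\kappa+1$, and Theorem 9 applies.

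b) *Lower bound.* We show that $\Gamma\ge s/4$ for every integer $s\ge1$ with $\kappa>32s4^s$. This suffices, because $32s4^s<2^{3s+5}$ and we may take $s=\lfloor(\log_2\kappa-5)/3\rfloor$ whenever $\log_2\kappa\ge8$.

By the definition of $\kappa$, there are $m$ disjoint regions and more than $m$ clusters that each meet more than $32s4^s$ of them. Retain each region independently with probability $4^{-s-1}$. Each of these clusters meets at least $8s$ retained regions on average. By Chebyshev's inequality, it meets at least $4s$ of them with probability at least $1/2$.

Let $n$ be the number of clusters for which this happens, and let $\mathcal Q$ be the family of retained regions. Then
$$\mathbb E\big[n-2\cdot4^s|\mathcal Q|\big]>m/2-m/2=0.$$
Fix an outcome with $n>2\cdot4^s|\mathcal Q|$. It has $n>0$, and hence $\mathcal Q\ne\emptyset$.

For each of the $n$ clusters $V_k$, fix a list of exactly $4s$ regions of $\mathcal Q$ that it meets. Let $g(Q)$ be the number of lists containing $Q$, so that $g(\mathcal Q)=4sn$. Choose independently a uniformly random subset $T_k$ of size $s$ from each list.

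Consider $\mathcal Y\subseteq\mathcal Q$ with $g(\mathcal Y)\le sn$. At least $n/2$ lists have at most $2s$ members in $\mathcal Y$. For each such list, $T_k$ avoids $\mathcal Y$ with probability at least
$$\prod_{j=0}^{s-1}\frac{2s-j}{4s-j}\ge4^{-s}.$$
So $\mathcal Y$ meets all the sets $T_k$ with probability at most $\exp(-4^{-s}n/2)<e^{-|\mathcal Q|}$. There are at most $2^{|\mathcal Q|}$ choices of $\mathcal Y$. We can therefore fix the sets $T_k$ so that

$$g(\mathcal Y)>sn\quad\text{for every }\mathcal Y\subseteq\mathcal Q\text{ that meets all the }T_k.\tag{18}$$

Define a variant by keeping these $n$ clusters and reducing $V_k$ to one vertex in each region of $T_k$. Links inside a region of $\mathcal Q$ have length 0. Links from $r$ to a region $Q\in\mathcal Q$ have length $g(Q)$. All other links have length $4sn$. By Lemma 12, $z\le g(\mathcal Q)/s=4n$.

A GST of cost at most $sn$ would give a connected subgraph of the network, of length at most $sn$, containing $r$ and meeting every cluster. This subgraph contains none of the links of the last kind, so it enters each region of $\mathcal Q$ that it visits directly from $r$. The visited regions would then contradict (18). Thus $\mathrm{opt}>sn$, and the gap exceeds $s/4$. ∎

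The depot cannot be omitted from Theorem 14. If $N$ is a path, periodically interleaved clusters make $\kappa$ arbitrarily large, yet the gap is at most 2. Indeed, $\mathrm{opt}$ is then the length $D$ of a shortest interval meeting all clusters. If $D>0$, cut the path into half-open intervals of length $D$ with a uniformly random shift. The node set $W$ of each interval misses a cluster, so (15) gives $\sum_Wu(\delta(W))\ge\sum_Wy^1(W)=1$. The expectation of this sum is at most $2z/D$, whence $D\le2z$.

## 8 Conclusion

For metric costs, the contact number controls the quality of the four strong formulations of the GMSTP. It bounds their gap on every instance, and it determines whether the gap is bounded over depot variants. The table summarizes the worst-case gaps.

| Instances | *ucut, usub, dcut, dsub* | *ucsub, dcsub, fcut, mflow* |
|---|---|---|
| $N^+$ planar | unbounded | $O(1)$ |
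| $N^+$ without a $K_h$ minor ($h\ge5$) | unbounded | $\Theta(h)$ |
| Contact number at most $\kappa$ ($\kappa\ge3$) | unbounded | $\Theta(\kappa)$ |

The preference for the strong formulations expressed in [6] is thus supported by guarantees that no weak formulation has.

Two questions are left open. One is the exact constant when $N^+$ is planar. The other is whether the gap is bounded when $N$ is planar and every cluster is a region. Our theorems do not cover that case, since the rows of a square grid have an unbounded contact number.
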